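\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A law of large numbers for neutral voting rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ voters choose among $k \ge 3$ candidates at random, with
arbitrary dependence, and that they share a favorite: each of them picks this
candidate with probability at least $\delta$ more than any other. For every
neutral voting rule we find the exact value of $\delta$ above which small
absolute effects force the favorite to win with high probability. We bound this
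critical bias from below by $(k-2)/k$ times the distance of the rule from
weighted plurality, minus an error that is inversely proportional to the number
of swing voters. The factor $(k-2)/k$ is optimal.

This strengthens a theorem of Neeman, whose converse compares only two
candidates and does not produce a common favorite. With a common favorite, the
unrestricted converse is in fact false: for every $k \ge 3$ some neutral,
monotone rule has critical bias zero without being a weighted plurality. For
$n$ voters, the largest number of candidates for which such a rule exists is
$n^{(1/2+o(1))n}$.
\end{abstract}

\section{Introduction}

If independent voters all lean towards the same one of two candidates, then any
fair and monotone voting rule in which nobody has much influence will almost
certainly elect that candidate; see Russo~\cite{Russo} and
Talagrand~\cite{Tal}, and see Kalai and Mossel~\cite{KM} for symmetric rules
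with more candidates. For dependent voters and two candidates, H\"aggstr\"om,
Kalai and Mossel~\cite{HKM} showed that small effects guarantee this outcome
for weighted majorities, and for no other monotone, anti-symmetric rule.

The closest earlier work is Neeman's extension~\cite{Neeman} of that theorem to
$k$ candidates. For a neutral rule that is not a weighted plurality, he finds a
distribution under which candidate 1 always wins although every voter prefers 2
to 1. However, 2 need not be anybody's first choice under this distribution. So
the theorem does not decide which rules elect a candidate whom every voter
prefers to \emph{all} the others, although the abstract of~\cite{Neeman} says
that only weighted pluralities do.

We settle this question for neutral rules. We extend the law of large numbers
to all of them, with an exact threshold on the voters' bias, and we prove a
quantitative converse in which the voters do share a favorite. The statement in
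Neeman's abstract turns out to be true in the limit of many swing voters, true
for transitive rules on at least three voters, and false in general for every
$k \ge 3$.

\section{Definitions and results}

We write $[k] = \{0, \dots, k-1\}$. The candidates are the elements of $[k]$
and the voters are the elements of $[n]$. Throughout, $k \ge 3$ and $m = k-2$.

\begin{definition}
A rule $f: [k]^n \to [k]$ is \emph{neutral} if it commutes with every
permutation of the candidates. It is \emph{monotone} if changing a vote into a
vote for the winner never changes the winner. It is \emph{transitive} if it is
invariant under a transitive group of permutations of the voters.
\end{definition}

Whenever we construct a rule, we break ties as in~\cite{Neeman}, by following
the lowest-numbered voter who votes for one of the tied candidates. This
preserves neutrality.

\begin{definition}
Let $X$ have distribution $P$ on $[k]^n$ and let $\delta > 0$. Candidate $c$ is
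a \emph{$\delta$-favorite} if $P(X_i = c) \ge P(X_i = b) + \delta$ for every
voter $i$ and every $b \ne c$.
\end{definition}

\subsection{Approximate weighted plurality functions}

Given $w \in \R_{\ge 0}^n$, put $W_a(x) = \sum_{i: x_i = a} w_i$.

\begin{definition}
The \emph{deficit} of $f$ is
\[
\gamma(f) = \min_w \max_{x \in [k]^n,\, b \in [k]}
\big(W_b(x) - W_{f(x)}(x)\big),
\]
where $w \ge 0$ and $\sum_i w_i = 1$. If $\gamma(f) = 0$ then $f$ is a
\emph{weighted plurality}.
\end{definition}

For neutral $f$, the deficit is the negative part of the value of Neeman's
linear program. Einy and Haimanko~\cite{EH} study a similar distance from
weightedness for simple games. To handle a common favorite we need a second
weight for each voter. For $u, v \in \R_{\ge 0}^n$ and distinct candidates
$a, b$, let
\[
L_{ba}(x) = \sum_i u_i \big(\1{x_i = b} - \1{x_i = a}\big)
+ \sum_i v_i \Big(\1{x_i = b} - \frac 1m \1{x_i \notin \{a, b\}}\Big).
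\]
The first sum compares $b$ with $a$, and the second compares $b$ with the
average of the remaining candidates.

\begin{definition}\label{def:kappa}
The \emph{critical bias} $\kappa(f)$ of a neutral rule $f$ is the least
$\kappa \ge 0$ for which there are $u, v \ge 0$ with $\sum_i (u_i + v_i) = 1$
and
\begin{equation}\label{eq:cert}
L_{ba}(x) \le \kappa \quad \text{whenever } f(x) = a \ne b.
\end{equation}
\end{definition}

Our comparison of $\kappa$ with $\gamma$ depends on how many voters can matter
in a close race.

\begin{definition}
Voter $i$ is a \emph{swing voter} if there is $x \in \{1,2\}^n$ with
$x_i = f(x) = 1$ such that changing $x_i$ to $0$ changes the winner to $2$. Let
$r(f)$ be the number of swing voters, or $1$ if there are none.
\end{definition}

\begin{example}\label{ex:sharp}
Take an integer $t \ge 0$ for which $s = t + \lfloor (2t+1)/m \rfloor$ is
positive, and take $N \ge s + 2t + 2$ of the same parity as $s$. The voters are
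$0, \dots, N$. Let $N_a$ count the votes for $a$ among voters $1, \dots, N$.
Call $a$ \emph{eligible} if $N_a \ge N_{x_0} + t + 1$ and
$N_a \ge \max_b N_b - s$. Let $f$ elect the eligible candidate with the fewest
votes, or $x_0$ if nobody is eligible. This rule is neutral, and we claim that
\begin{equation}\label{eq:sharp}
\kappa(f) \le \frac tN, \qquad
\gamma(f) \ge \frac{s}{N+s+t+2}, \qquad
r(f) \ge N.
\end{equation}

For the first bound, take $u = (0, 1, \dots, 1)$ and $v = (2t+1, 0, \dots, 0)$,
and let $f(x) = a \ne b$. If $x_0 = a$ then not even a leading candidate is
eligible, so $L_{ba} = N_b - N_a \le t$. If $x_0 = b$ then
$L_{ba} \le -(t+1) + (2t+1) = t$. Otherwise $L_{ba} \le s - (2t+1)/m \le t$.
Now divide $u$ and $v$ by $N + 2t + 1$.

For the second, consider profiles with $N_1 + N_2 = N$. Candidate 1 wins if
$x_0 = 0$ and $N_2 - N_1 = s$, and also if $x_0 = 2$ and
$N_1 - N_2 \in \{t+1, t+2\}$. Let $w$ attain $\gamma(f)$. Averaging
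$W_2 - W_1$ over each of these two families of profiles gives
\[
\gamma(f) \ge (1 - w_0) \frac sN
\quad \text{and} \quad
\gamma(f) \ge w_0 - (1 - w_0) \frac{t+2}{N}.
\]
Use the first inequality if $1 - w_0 \ge N/(N+s+t+2)$, and the second if not.

For the third, again let $N_1 + N_2 = N$. According to the parity of $N - t$,
take either $x_0 = 2$ and $N_1 = N_2 + t + 1$, or $x_0 = 1$ and
$N_2 = N_1 + t$. In both cases 1 wins, and 2 wins as soon as one voter
$i \ge 1$ switches from 1 to 0.

In particular, $k = 3$, $t = 0$ and $N = 3$ give a rule on four voters with
$\kappa(f) = 0 < \gamma(f)$.
\end{example}

\subsection{The effect of a voter}

Write $p_{ij} = P(X_i = j)$ and $\sigma_{ij} = p_{ij}(1 - p_{ij})$.

\begin{definition}
Let
\[
e_{ij} = P(f(X) = j \mid X_i = j) - P(f(X) = j \mid X_i \ne j),
\]
with $e_{ij} = 0$ if $\sigma_{ij} = 0$. The \emph{signed effect} of voter $i$
is $e_i = \sum_j e_{ij}$, and her \emph{absolute effect} is
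$\bar e_i = \sum_j |e_{ij}|$.
\end{definition}

Setting $C_{ij} = \Cov(\1{f(X) = j}, \1{X_i = j})$, we have
$C_{ij} = \sigma_{ij} e_{ij}$ and therefore
\begin{equation}\label{eq:cov}
\sum_j |C_{ij}| \le \frac{\bar e_i}{4}.
\end{equation}
Neeman uses the signed effect. Part (a) of his theorem says that a weighted
plurality with small effects elects, with high probability, a member of any set
$A$ whose expected weights $\E W_a$ exceed all the others by $\delta$. The proof
uses $\sum_j C_{ij} \le e_i/4$. This holds when all the $e_{ij}$ are
non-negative, in which case the two effects agree. In general the absolute
values are needed.

\begin{example}\label{ex:cancel}
Let $f$ be unweighted plurality with $k = 3$ and $n = 105$. Split the voters
into three blocks and toss a fair coin. Within each block, deal out the
following numbers of votes for $(0, 1, 2)$ in a uniformly random order.
\[
\begin{array}{l|ccc|c}
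 & 45 \text{ voters} & 45 \text{ voters} & 15 \text{ voters} & \text{total} \\
\hline
\text{heads} & (1, 35, 9) & (35, 0, 10) & (1, 3, 11) & (37, 38, 30) \\
\text{tails} & (35, 10, 0) & (1, 9, 35) & (1, 3, 11) & (37, 22, 46)
\end{array}
\]
In the three blocks, $(e_{i0}, e_{i1}, e_{i2})$ equals
$(0, \frac 59, -\frac 59)$, $(0, -\frac 59, \frac 59)$ and $(0,0,0)$, so every
signed effect is zero. The expected totals are $(37, 30, 38)$, and yet
candidate 2 wins only half of the time.
\end{example}

We therefore work with absolute effects. We return to signed effects in
Theorem~\ref{thm:signed}.

\subsection{The main results}

\begin{theorem}\label{thm:main}
Let $k \ge 3$ and let $f: [k]^n \to [k]$ be neutral.
\begin{enumerate}
\item[(a)] If $c$ is a $\delta$-favorite under $P$ with $\delta > \kappa(f)$,
and $\bar e_i \le \tau$ for all $i$, then
\[
P(f(X) \ne c) \le \frac{\tau}{2(\delta - \kappa(f))}.
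\]
\item[(b)] If $\kappa(f) > 0$ then there is a distribution under which $2$ is a
$\kappa(f)$-favorite but $f(X) = 1$ almost surely, so that all effects vanish.
\item[(c)] The critical bias satisfies
\[
\frac{k-2}{k}\, \gamma(f) - \frac{1}{k\, r(f)} \le \kappa(f) \le \gamma(f).
\]
For every $k$ the factor $(k-2)/k$ is optimal. For $k = 3$ the coefficient of
$1/r(f)$ is optimal too.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that a sequence of neutral rules obeys the law of large
numbers for every fixed bias if and only if $\kappa \to 0$. By part (c), when
$kr \to \infty$ this happens if and only if $\gamma \to 0$. For a single rule,
parts (b) and (c) upgrade Neeman's conclusion that every voter prefers 2 to 1:
once $\gamma(f) > 1/((k-2) r(f))$, every voter can be made to prefer 2 to all
other candidates, by an explicit margin.

Call a neutral rule \emph{exceptional} if $\kappa(f) = 0 < \gamma(f)$. These
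are exactly the neutral rules for which that upgrade is impossible. Our second
theorem says when they exist.

\begin{theorem}\label{thm:exc}
Let $k \ge 3$.
\begin{enumerate}
\item[(a)] No transitive rule on $n \ge 3$ voters is exceptional.
\item[(b)] If $k > 2 + (n+1)^{(n+1)/2}$ then no rule on $[k]^n$ is exceptional.
\item[(c)] For every $\epsilon > 0$ there is an $n_0$ such that if $n \ge n_0$
and $k \le n^{(1/2 - \epsilon)n}$, then some monotone rule on $[k]^n$ is
exceptional.
\end{enumerate}
\end{theorem}

Finally, the failure of the converse is not caused by our use of absolute
values. With signed effects and a common favorite, weighted pluralities do obey
the law of large numbers (in contrast to Example~\ref{ex:cancel}), but they are
not alone.

\begin{theorem}\label{thm:signed}
Say that $f$ has \emph{property $S(K)$} if $P(f(X) \ne c) \le K\tau/\delta$
whenever $\tau \ge 0$, $c$ is a $\delta$-favorite under $P$, and $e_i \le \tau$
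for all $i$.
\begin{enumerate}
\item[(a)] Every weighted plurality has property $S(1)$.
\item[(b)] For every $k \ge 3$ and all sufficiently large $n$, some monotone
exceptional rule on $[k]^n$ has property $S(2)$.
\end{enumerate}
\end{theorem}

We prove the theorems in order. Parts (a) and (b) of Theorem~\ref{thm:main}
adapt the covariance and duality arguments of~\cite{HKM,Neeman} to two sets of
weights. Fix $u, v$ attaining $\kappa = \kappa(f)$ in
Definition~\ref{def:kappa}, and set
\[
V = \sum_i v_i, \qquad
w_i = u_i + \Big(1 + \frac 1m\Big) v_i, \qquad
|w| = \sum_i w_i = 1 + \frac Vm \in [1, 2].
\]
Substituting $\1{x_i \notin \{a,b\}} = 1 - \1{x_i = a} - \1{x_i = b}$ gives
\begin{equation}\label{eq:L}
L_{ba}(x) = \sum_i w_i \1{x_i = b}
- \sum_i \Big(u_i - \frac{v_i}{m}\Big) \1{x_i = a} - \frac Vm,
\end{equation}
and we note that $|u_i - v_i/m| \le w_i$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (a)]
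Let $\alpha_a = P(f(X) = a)$. By~\eqref{eq:cert},
$\E[\1{f = a} L_{ca}] \le \alpha_a \kappa$ for $a \ne c$. Using~\eqref{eq:L},
the identity $\sum_{a \ne c} \1{f = a} = 1 - \1{f = c}$, and
then~\eqref{eq:cov}, we get
\begin{align}
\sum_{a \ne c} \alpha_a (\E L_{ca} - \kappa)
&\le - \sum_{a \ne c} \Cov(\1{f = a}, L_{ca}) \notag \\
&= \sum_i \Big( w_i C_{ic}
 + \Big(u_i - \frac{v_i}{m}\Big) \sum_{a \ne c} C_{ia} \Big)
\le \frac 14 \sum_i w_i \bar e_i. \label{eq:regret}
\end{align}
The right side is at most $\tau/2$. If $c$ is a $\delta$-favorite then each
bracket in the definition of $L_{ca}$ has expectation at least $\delta$. Hence
$\E L_{ca} \ge \delta$, and the left side is at least
$(\delta - \kappa) P(f(X) \ne c)$.
\end{proof}

Inequality~\eqref{eq:regret} needs only~\eqref{eq:cert}, and it holds for every
$P$ and $c$. For a weighted plurality, take $v = 0$ and $\kappa = 0$, and let
$c$ maximize $\E W_c$. Then~\eqref{eq:regret} gives
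$\delta P(f(X) \notin A) \le \tau/4$, which is Neeman's part (a) with absolute
effects.

\begin{proof}[Proof of Theorem~\ref{thm:main} (b)]
Consider the zero-sum game in which the maximizer picks $x \in f^{-1}(1)$ and
the minimizer picks one of the $2n$ payoff functions
\[
\1{x_i = 2} - \1{x_i = 1}, \qquad
\1{x_i = 2} - \frac 1m \1{x_i \notin \{1,2\}} \qquad (i \in [n]).
\]
A mixed strategy of the minimizer is a pair $(u,v)$, and its payoff is
$L_{21}(x)$. By neutrality, \eqref{eq:cert} holds for all pairs $a \ne b$ as
soon as it holds for $a = 1$, $b = 2$. Since $\kappa > 0$, the value of the
game is therefore $\kappa$. The minimax theorem gives a distribution on
$f^{-1}(1)$ under which all $2n$ functions have expectation at least $\kappa$.

Average this distribution over the permutations of $[k]$ that fix 1 and 2.
These permutations preserve $f^{-1}(1)$ and the $2n$ functions. Under the
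averaged distribution $P$, we have $p_{ij} = \frac 1m P(X_i \notin \{1,2\})$
for every $j \notin \{1,2\}$. Thus $p_{i2} - p_{ij} \ge \kappa$ for all $i$ and
all $j \ne 2$.
\end{proof}

The idea of part (c) is that $V$ has to be small: up to $2\kappa$, all the
second weights together are worth at most one swing voter.

\begin{proof}[Proof of Theorem~\ref{thm:main} (c)]
Restricting Definition~\ref{def:kappa} to $v = 0$ shows that
$\kappa \le \gamma(f)$. In the other direction, \eqref{eq:L} implies
$L_{ba} \ge W_b - W_a - V/m$. Using the weights $w/|w|$ in the definition of
the deficit, we obtain
\begin{equation}\label{eq:gamma}
m \gamma(f) \le \frac{m\kappa + V}{|w|}.
\end{equation}
We must show that $m \gamma(f) \le k\kappa + 1/r(f)$. If there are no swing
voters, this follows from $V \le 1 \le |w|$.

Otherwise, choose a swing voter $i$ with $w_i \le |w|/r(f)$. Let
$x \in \{1,2\}^n$ witness that she is a swing voter, and let $y$ be $x$ with her
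vote changed to 0. Each voter $j \ne i$ contributes exactly $v_j$ to
$L_{21}(x) + L_{12}(y)$, whether $x_j$ is 1 or 2. Voter $i$ contributes
$-u_i - v_i/m$. Since $f(x) = 1$ and $f(y) = 2$,
\[
2\kappa \ge L_{21}(x) + L_{12}(y) = (V - v_i) - u_i - \frac{v_i}{m} = V - w_i.
\]
With~\eqref{eq:gamma} this gives
$m\gamma(f) \le (k\kappa + w_i)/|w| \le k\kappa + 1/r(f)$.

For optimality we use~\eqref{eq:sharp}. Fix $k$ and let $t \to \infty$ and
$N/t \to \infty$. Then $s/t \to k/m$, so $\kappa \le (m/k + o(1))\gamma$ while
$1/r = o(\gamma)$. If instead $k = 3$ and $t = 0$, then $\kappa = 0$ and
$r\gamma \ge N/(N+3)$, which tends to 1.
\end{proof}

\subsection{Exceptional rules}

\begin{proof}[Proof of Theorem~\ref{thm:exc} (a)]
Let $f$ be neutral and transitive with $\kappa(f) = 0$. The pairs $(u,v)$
attaining $\kappa(f)$ form a convex set that is invariant under the group, so
by averaging we may assume that $u_i = \bar u$ and $v_i = \bar v$ for all $i$.
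In a given profile let $n_j$ be the number of votes for $j$, let $a$ be the
winner, and let $b$ be a loser with the most votes. Then
\[
0 \ge L_{ba} = \bar u (n_b - n_a)
+ \bar v \Big(n_b - \frac 1m \sum_{j \ne a, b} n_j\Big),
\]
and the last bracket is non-negative. It is positive when the counts are
$n-1, 1, 0, \dots, 0$, because these take three distinct values. So $\bar u$
cannot be zero. It follows that $n_a \ge n_b$ in every profile, and
$\gamma(f) = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exc} (b)]
We use a determinant estimate that is standard for weighted games (see,
e.g.,~\cite{GS}). The deficit is the minimum of $g$ over the polyhedron
\[
\Big\{(w, g) \in \R^{n+1} : w \ge 0,\ \sum_i w_i = 1,\
W_b(x) - W_{f(x)}(x) \le g \text{ for all } x, b\Big\}.
\]
This polyhedron contains no line, so the minimum is attained at a vertex. A
vertex solves a non-singular system of $n+1$ equations with coefficients in
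$\{-1,0,1\}$ and integer right-hand sides. By Cramer's rule and Hadamard's
inequality, $\gamma(f) > 0$ implies $\gamma(f) \ge (n+1)^{-(n+1)/2}$. But an
exceptional rule has $\gamma(f) \le 1/(k-2)$ by Theorem~\ref{thm:main} (c).
\end{proof}

For part (c), the plan is to start from weights that produce many near-ties, and
to decide the near-ties in a way that no weights can reproduce. We then add one
voter whose candidate is never involved in a near-tie; her second weight will
pay for all of the distortion. To leave room for this voter, the weights must be
very large compared to the near-ties. We obtain them from the following theorem
of Alon and V\~u~\cite{AV}, which builds on a construction of
H\aa stad~\cite{Hastad}: the largest absolute value of an entry in the inverse
of an invertible $N \times N$ matrix with entries in $\{0,1\}$ is
$N^{(1/2 + o(1))N}$.

\begin{proposition}\label{prop:matrix}
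For every $\epsilon > 0$ and all sufficiently large $N$, there are an integer
$1 \le d \le N$, an invertible $d \times d$ matrix $M$ with entries $\pm 1$, and
a vector $z \in \R^d$ such that
\[
\min_i z_i > 2, \qquad \|Mz\|_\infty \le 1, \qquad
\sum_i z_i \ge N^{(1/2 - \epsilon)N}.
\]
\end{proposition}

\begin{proof}
Let $B$ be an invertible $\{0,1\}$-matrix of order $N-1$ whose inverse has a
column $\xi$ with $\|\xi\|_\infty = N^{(1/2 + o(1))N}$. With $J$ the all-ones
matrix and $\mathbf 1$ the all-ones vector, set
\[
M' = \begin{pmatrix} 1 & \mathbf 1^\top \\ \mathbf 1 & J - 2B \end{pmatrix},
\qquad
y = \frac 12 \begin{pmatrix} -\mathbf 1^\top \xi \\ \xi \end{pmatrix}.
\]
The matrix $M'$ has entries $\pm 1$, and subtracting its first row from the
others shows that it is invertible. Also $M'y = (0, -B\xi)$, so
$\|M'y\|_\infty = 1$. After permuting and negating columns of $M'$, together
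with the coordinates of $y$, we may assume that $0 \le y_1 \le \dots \le y_N$.
Here $y_N \ge \|\xi\|_\infty/2$.

Next we remove the small coordinates. Put $\theta_j = 1 + \sum_{i < j} y_i$. If
$y_j \le 2\theta_j$ then $\theta_{j+1} \le 3\theta_j$. Since $y_N > 3^N$ for
large $N$, there is a first index $j$ with $y_j > 2\theta_j$, and it satisfies
$\theta_j \le 3^N$. Let $d = N - j + 1$ and $z = (y_j, \dots, y_N)/\theta_j$.
The coordinates of $z$ exceed 2 and their sum is at least $3^{-N} y_N$. The
last $d$ columns of $M'$ form a matrix of rank $d$, and the inner product of any
of its rows with $z$ has absolute value at most
$(1 + \sum_{i<j} y_i)/\theta_j = 1$. Let $M$ consist of $d$ linearly independent
rows of this matrix.
\end{proof}

\begin{proposition}\label{prop:rule}
Let $d$, $M$ and $z = (z_1, \dots, z_d)$ be as in
Proposition~\ref{prop:matrix}. Suppose that $n > d$, $G \ge 2k$ and
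$T := \sum_{i=1}^d z_i > 6G \cdot 3^d$. Then there are $z_0 > 0$ and a monotone
exceptional rule $f: [k]^n \to [k]$ with the following property. If
$Z_a(x) = \sum_{i=0}^d z_i \1{x_i = a}$, then $f(x) = a \ne b$ implies
\begin{equation}\label{eq:gap}
Z_a(x) - Z_b(x) \ge
\begin{cases}
G & \text{if } x_0 \in \{a, b\}, \\
-2 & \text{otherwise.}
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Choose $z_0 \in [0, T/3]$ so that
\begin{equation}\label{eq:z0}
\Big| z_0 + \sum_{i=1}^d s_i z_i \Big| > G
\quad \text{for all } s \in \{-1,0,1\}^d.
\end{equation}
This is possible because the excluded values have measure at most
$2G \cdot 3^d < T/3$. Taking $s = 0$ shows that $z_0 > G > 2$.

Write $(-1, \dots, -1) = \sum_j \lambda_j M_j$ as a combination of the rows of
$M$. After negating some rows we may assume that all $\lambda_j \ge 0$. Let
$A_j = \{i : M_{ji} = 1\}$ and $B_j = \{1, \dots, d\} \setminus A_j$. Both sets
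have total $z$-weight within $1/2$ of $T/2$. Since the rows are linearly
independent, no $B_j$ is one of $A_1, \dots, A_d$. For
$S \subseteq \{0, \dots, d\}$ define
\[
\mu(S) = \sum_{i \in S} z_i + 2 \cdot \1{S \in \{A_1, \dots, A_d\}}.
\]
Give candidate $a$ the score $\mu(\{i \le d : x_i = a\})$, and let $f$ elect the
candidate with the highest score.

Because every $z_i$ exceeds 2, the function $\mu$ is strictly increasing under
inclusion. So every candidate with the highest score has a supporter among
$0, \dots, d$, our tie-breaking rule applies, and $f$ is a neutral rule that
ignores the voters $i > d$. If a voter $i \le d$ switches to the winner, then the
winner's score rises and no other score does. Hence $f$ is monotone.

Let $f(x) = a \ne b$. Comparing scores gives $Z_a - Z_b \ge -2$. If
$x_0 \in \{a,b\}$ then also $|Z_a - Z_b| > G$ by~\eqref{eq:z0}, and
so~\eqref{eq:gap} holds. Now take $u = (z_0, \dots, z_d, 0, \dots, 0)$ and
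$v = (2m, 0, \dots, 0)$. By~\eqref{eq:gap} and $G \ge 2m$,
\[
L_{ba}(x) = Z_b - Z_a + 2m \1{x_0 = b} - 2 \cdot \1{x_0 \notin \{a,b\}} \le 0.
\]
After normalizing, this shows that $\kappa(f) = 0$.

Finally, suppose that $f$ is a weighted plurality with weights $w$. Let $A_j$
vote for 1, let $B_j$ vote for 2, and let everyone else vote for 0. Candidate 1
scores at least $(T+3)/2$, candidate 2 scores at most $(T+1)/2$, and the others
score at most $T/3$. So 1 wins, and $\sum_{i=1}^d M_{ji} w_i \ge 0$. Multiplying
by $\lambda_j$ and summing over $j$ gives $w_1 = \dots = w_d = 0$. But if voters
$1, \dots, d$ vote for 1 and the rest vote for 2, then 1 wins although
$W_1 = 0$ and $W_2 = 1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exc} (c)]
Apply Proposition~\ref{prop:matrix} with $N = n-1$ and with $\epsilon/2$ in
place of $\epsilon$. For large $n$,
\[
T \ge (n-1)^{(1/2 - \epsilon/2)(n-1)} > 12 \cdot 3^n n^{(1/2 - \epsilon)n}
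\ge 12 k \cdot 3^d,
\]
so Proposition~\ref{prop:rule} applies with $G = 2k$.
\end{proof}

It remains to treat signed effects, for which~\eqref{eq:cov} is of no use. We
replace it by the observation that the favorite has the largest variance
$\sigma_{ij}$.

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Let $c$ be a $\delta$-favorite, and write $\alpha_a = P(f = a)$ and
$\alpha = P(f \ne c)$. For $a \ne c$ we have
$p_{ia} < p_{ic} \le 1 - p_{ia}$, and so $\sigma_{ic} \ge \sigma_{ia}$. If
$p_{ia} > 0$ then $e_{ia} = (P(f = a, X_i = a) - \alpha_a p_{ia})/\sigma_{ia}$,
which gives
\[
\sigma_{ic} e_{ia} \ge P(f = a, X_i = a) - \frac{\alpha_a \sigma_{ic}}{1 - p_{ia}}.
\]
This also holds if $p_{ia} = 0$, since then the left side is zero and the right
side is not positive. For the favorite itself,
\[
\sigma_{ic} e_{ic} = C_{ic}
= \sum_{a \ne c} \big(\alpha_a p_{ic} - P(f = a, X_i = c)\big).
\]
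Moreover,
\[
p_{ic} - \frac{\sigma_{ic}}{1 - p_{ia}}
= \frac{p_{ic}(p_{ic} - p_{ia})}{1 - p_{ia}} \ge p_{ic}(p_{ic} - p_{ia}).
\]
Let $z_i \ge 0$ be any weights, not all zero, and set
\begin{gather*}
Z_a = \sum_{i: X_i = a} z_i, \qquad D = \E(Z_{f(X)} - Z_c), \\
g_a = \sum_i z_i p_{ic}(p_{ic} - p_{ia}), \qquad H = \sum_i z_i p_{ic} > 0.
\end{gather*}
Summing the relations above over the candidates, and then over the voters with
weights $z_i$, we find that
\begin{equation}\label{eq:signed}
\tau H \ge \sum_i z_i \sigma_{ic} e_i \ge D + \sum_{a \ne c} \alpha_a g_a.
\end{equation}
Note that $g_a \ge \delta H$ for $a \ne c$. If $f$ is a weighted plurality with
weights $z$, then $D \ge 0$ and part (a) follows.

For part (b), fix $k$ and let $G = 6k^2$. For large $n$,
Proposition~\ref{prop:matrix} with $N = n-1$ gives $T > 6G \cdot 3^d$. Take $f$
and $z$ from Proposition~\ref{prop:rule}, with $z_i = 0$ for $i > d$.
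By~\eqref{eq:gap} and the bound $p_{ic} \ge 1/k$, for $a \ne c$ we have
\begin{align*}
D &\ge G\, P(f \ne c, X_0 = c) - 2\alpha, \\
k g_a &\ge \E(Z_c - Z_a) = \E(Z_{f(X)} - Z_a) - D
\ge G\, P(f = c, X_0 = c) - 2 - D.
\end{align*}
Put $\theta = \alpha/(2k)$, so that $\theta \le 1 - \theta$. Then
\begin{align*}
D + \frac 12 \sum_{a \ne c} \alpha_a g_a
&\ge (1 - \theta) D + \theta G\, P(f = c, X_0 = c) - 2\theta \\
&\ge \theta G\, P(X_0 = c) - 2\alpha - 2\theta \\
&\ge 3\alpha - 2\alpha - \alpha/k \ge 0.
\end{align*}
Thus~\eqref{eq:signed} gives
$\tau H \ge \frac 12 \sum_{a \ne c} \alpha_a g_a \ge \frac 12 \alpha \delta H$,
and so $\alpha \le 2\tau/\delta$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AV}
N.~Alon and V.~H. V\~u.
Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable
hypergraphs.
\emph{Journal of Combinatorial Theory, Series A}, 79:133--160, 1997.

\bibitem{EH}
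E.~Einy and O.~Haimanko.
Large player classes and approximately weighted voting.
arXiv:2610.08968, 2026.

\bibitem{GS}
T.~Gvozdeva and A.~Slinko.
Weighted and roughly weighted simple games.
\emph{Mathematical Social Sciences}, 61:20--30, 2011.

\bibitem{HKM}
O.~H\"aggstr\"om, G.~Kalai, and E.~Mossel.
A law of large numbers for weighted majority.
\emph{Advances in Applied Mathematics}, 37(1):112--123, 2006.

\bibitem{Hastad}
J.~H\aa stad.
On the size of weights for threshold gates.
\emph{SIAM Journal on Discrete Mathematics}, 7:484--492, 1994.

\bibitem{KM}
G.~Kalai and E.~Mossel.
Sharp thresholds for monotone non Boolean functions and social choice theory.
arXiv:1011.3566, 2010.

\bibitem{Neeman}
J.~Neeman.
A law of large numbers for weighted plurality.
arXiv:1106.5423, 2011. Our comments refer to this version.

\bibitem{Russo}
L.~Russo.
An approximate zero-one law.
\emph{Probability Theory and Related Fields}, 61(1):129--139, 1982.

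\bibitem{Tal}
M.~Talagrand.
On Russo's approximate zero-one law.
\emph{The Annals of Probability}, 22(3):1576--1587, 1994.

\end{thebibliography}

\end{document}
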